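# Matrix Completion with Hypergraphs beyond Block Models: The Sharp Exponent $d/(d-1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many ratings are needed to complete an *arbitrary* binary rating matrix with the help of social hypergraphs. No clusters are assumed. A group of users is simply more likely to form a hyperedge when it is unanimous on more items. Suppose there are $m$ items, the rank is at most $r$, the largest hyperedges have even size $d$, and there are enough users and social links. We show that, up to logarithmic factors, $m\cdot\min\{r,m^{1/(d-1)}\}$ ratings are necessary and sufficient for a small constant mean absolute error. For unrestricted matrices this is $m^2$ with a graph, $m^{4/3}$ with groups of four, and $m^{6/5}$ with groups of six. The lower bound holds for every network model driven by the joint tastes of $d$ users, or even of $d+1$. The upper bound rests on a worst-case theorem about moment tensors: in any dimension, the configurations of $m$ vectors with a prescribed moment of even order $d$ have metric entropy $\widetilde O(m^{d/(d-1)})$. The optimal estimator uses exhaustive search. A polynomial-time variant needs $O(m^{1+2/d})$ ratings.

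## 1 Introduction

A recommender system often knows much more about how its users are connected than about what they like. Beginning with Ahn et al. [2], a line of work has measured the value of these connections by the number of ratings they save. Ma, Zhang and Wang [1] brought hypergraphs into this theory, since interactions such as chat groups involve more than two people. They found the sharp threshold for exact completion when users form $K$ equal clusters and the hypergraphs follow a block model.

In their threshold, hyperedges of all sizes contribute to a single sum, so a hypergraph can always be replaced by a better graph. The gain also saturates: order $Km\log m$ ratings are needed however good the network is. Both features come from the model. A block-model hyperedge only indicates whether its members share a cluster, and this is a pairwise matter. The model therefore leaves open the following question.

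> *How many ratings can be saved by higher-order social information that no graph can supply?*

We answer it without any generative assumption on the rating matrix. We measure accuracy by the mean absolute error (MAE), the metric used in the experiments of [1].

**Main Contributions.** There are three.

First, we give a three-stage estimator, MCM (Matrix Completion with Moments). It completes every matrix of rank at most $r$ from $\widetilde O(m\min\{r,m^{1/(d-1)}\})$ noisy ratings (Theorem 1). Taking $r=m$ places no restriction on the matrix. Neither the number of ratings nor the number of $d$-hyperedges needs to grow with the number of users. A polynomial-time variant also gains a polynomial factor over graphs when $r$ is large (Theorem 3).

Second, we bound the ambiguity that a moment tensor of even order leaves about its components (Theorem 2). The bound needs no genericity, incoherence or restriction on the dimension. This is the main technical result.

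Third, we prove a lower bound that matches Theorem 1 up to logarithmic factors (Theorem 4). It holds even if the joint rating statistics of all small groups are revealed exactly. It therefore identifies the largest gain that hyperedges of a given size can provide.

**Related Works.** Matrix completion with graph side information has been studied under block models in [1–4]. Inductive matrix completion (see [5] and its references) uses side information in the form of subspaces. Even an exactly known user subspace leaves $rm$ unknown coefficients, and our results go below this count. Ref. [6] asks when a random hypergraph can be recovered from its pairwise projection, and involves no ratings.

The closest result we know comes from data privacy. In our language, Kasiviswanathan, Rudelson, Smith and Ullman [7] (see also [8]) show that $d$-way marginals reveal a hidden row once $\widetilde O(m^{1/(d-1)})$ *uniformly random* rows are known in full. So the exponent $1/(d-1)$ is known for random data. Their proof uses the least singular value of random row products. That argument fails in the worst case, because the products of known rows can be orthogonal to the hidden row. Uniqueness results for tensor decompositions, such as [9], likewise require nondegenerate or randomly perturbed components.

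Our proof uses the lower-tail inequality for convex functions of Gaussian vectors [11, 12], and the change of measure from the proof of the dual Sudakov inequality [13]. Lemma 3 was motivated by the principle that small doubling forces linear structure [14], and by Sudakov minoration for Gaussian chaos [15], but it uses neither. The efficient variant is an $\ell_d$ relative of the Dantzig selector [16].

**Notations.** Let $[a]=\{1,\dots,a\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or operator) norm and the Frobenius norm, and $J$ is an all-ones matrix. For a polynomial $F$ on a Euclidean space, $\|F\|_\gamma^2=\mathbb E F(g)^2$, where $g$ is standard Gaussian on that space. The positive constants $c,C$ depend only on the largest hyperedge size and may change from line to line.

## 2 Problem Statement

**Model.** There are $n$ users and $m\ge3$ items. The rating matrix $R\in\{\pm1\}^{n\times m}$ is any matrix of rank at most $r$, where $1\le r\le m$. This includes every matrix with at most $r$ user clusters. For a nonempty set $h$ of users, its *unanimity* $a(h)$ is the fraction of items to which all members of $h$ give the same rating.

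**Observations.** Fix $W\ge2$ and put $d=2\lfloor W/2\rfloor$. All of the following random choices are independent.

1) In the sub-sampled matrix $U$, the entry $U_{ij}$ equals $R_{ij}$, $-R_{ij}$ or $0$ (unobserved) with probabilities $p(1-\theta)$, $p\theta$ and $1-p$. Here $\theta\in[0,1/2)$.

2) For $2\le\ell\le W$, each set $h$ of $\ell$ users is a hyperedge of $HG_\ell$, written $A_h=1$, with probability
$$\beta_\ell+(\alpha_\ell-\beta_\ell)\,a(h),\qquad 0\le\beta_\ell<\alpha_\ell\le\tfrac12 .$$

The parameters are known to the learner. Following [1], we write
$$I_\ell=(\sqrt{\alpha_\ell}-\sqrt{\beta_\ell})^2,\qquad I_\theta=(\sqrt{1-\theta}-\sqrt\theta)^2 .$$

**Remark 1.** With two clusters, $a(h)$ takes only two values, and the model is the hypergraph block model of [1]. With more types of users, it also reflects partial agreement.

**Objectives.** Let $\operatorname{MAE}(R,R')$ be the fraction of entries in which $R$ and $R'$ differ. An estimator $\widehat R$ is *$\epsilon$-accurate* if $\mathbb E\operatorname{MAE}(\widehat R,R)\le\epsilon$ for every $R$ of rank at most $r$. We seek the smallest expected number of ratings $nmp$ that allows this. Throughout,
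$$0<\epsilon\le1/10,\qquad L=\epsilon^{-1}\log m .$$

## 3 MCM: A Moment-Based Completion Algorithm

For a matrix $X$ with columns $x_j$, define its *moment polynomial*
$$T_X(v)=\sum_j\langle v,x_j\rangle^d .$$
We encode likes and dislikes by
$$X(R)=\frac1{2\sqrt n}\,[\,J+R,\ \ J-R\,]\in\mathbb R^{n\times2m}.$$
Expanding the power shows that the unanimities are the coefficients of the moment polynomial:
$$T_{X(R)}(v)=\frac m{n^{d/2}}\sum_{i_1,\dots,i_d}a(\{i_1,\dots,i_d\})\,v_{i_1}\cdots v_{i_d}.\tag{1}$$

**Algorithm Description.** Put $\epsilon_1=\epsilon/11$ and $\delta=cL^{-(d+1)}$, with $c$ sufficiently small.

*Stage 1 (Estimating the user subspace).* Let $A$ be the adjacency matrix of $HG_2$, and set
$$\widehat M=\frac mn\cdot\frac{A+\alpha_2I-\beta_2J}{\alpha_2-\beta_2}.$$
Let $\mathcal S$ be spanned by eigenvectors for the $r+1$ largest eigenvalues of $\widehat M$. Let $P$ be the orthogonal projection onto $\mathcal S$.

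*Stage 2 (Estimating the moment polynomial).* For $v\in\mathcal S$, set
$$\widehat T(v)=\frac{d!\,m}{n^{d/2}}\sum_{|h|=d}\frac{A_h-\beta_d}{\alpha_d-\beta_d}\prod_{i\in h}v_i .$$

*Stage 3 (Selecting from a list).* Call $R'\in\{\pm1\}^{n\times m}$ a *candidate* if
$$\|(I-P)X(R')\|_F^2\le\epsilon_1m\qquad\text{and}\qquad\|T_{PX(R')}-\widehat T\|_\gamma\le\delta/2,$$
where both polynomials are taken on $\mathcal S$. Choose a maximal list $\mathcal L$ of candidates whose pairwise MAE exceeds $4\epsilon_1$. Output a member of $\mathcal L$ that maximizes $\sum_{ij}U_{ij}R'_{ij}$, or any matrix if $\mathcal L$ is empty. When $d=2$, omit Stage 2 and the second condition.

*Stage 3′ (An efficient alternative).* Put $\epsilon_2=c\epsilon$. For each item $j$, let $y_j$ be the projection onto $\mathcal S$ of the vector with entries
$$\frac1{2\sqrt n}\Big(1+\frac{U_{ij}}{p(1-2\theta)}\Big),\qquad i\in[n].$$
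Run $(m/\epsilon)^C$ steps of projected gradient descent on
$$z\mapsto\|z\|^2+2\epsilon_2^{1-d}\,\widehat T(y_j-z)\tag{2}$$
over the unit ball of $\mathcal S$, obtaining $\widehat z_j$. Set $\widehat R_{ij}=+1$ exactly when $\sqrt n\,(\widehat z_j)_i\ge1/2$.

**Computational Complexity.** For fixed $d$, Stages 1, 2 and 3′ take time polynomial in $n$, $m$ and $1/\epsilon$. Stage 3 takes exponential time.

## 4 Theoretical Guarantees of MCM

**Theorem 1.** *Suppose that the graph satisfies*
$$n\alpha_2\ge\log n,\qquad nI_2\ge Cr^2/\epsilon^2.\tag{3}$$
*If $d\ge4$, suppose also that*
$$n^dI_d\ge Cm^2r^dL^{2d+3},\qquad n\ge CmrL^{d+2}.\tag{4}$$
*Then MCM is $\epsilon$-accurate whenever*
$$nmp\ \ge\ \frac{CL^7}{I_\theta}\;m\cdot\min\{r,\ m^{1/(d-1)}\}.\tag{5}$$

*Proof:* See Appendix C. ∎

The difficulty is to show that $\mathcal L$ is short for *every* rating matrix. The next theorem does this.

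**Theorem 2.** *Let $d\ge2$ be even and let $q$ be arbitrary. Let $\mathcal F\subset\mathbb R^{q\times m}$ be a finite family of matrices whose columns have norm at most one. Suppose that all distinct $X,X'\in\mathcal F$ satisfy*
$$\|T_X-T_{X'}\|_\gamma\le cL^{-(d+1)}\qquad\text{and}\qquad\|X-X'\|_F^2>\epsilon m .$$
*Then $\log|\mathcal F|\le CL^6\,m^{d/(d-1)}$.*

*Proof:* See Appendix B. ∎

Evenness is essential, since every configuration of the form $\{\pm x_j\}$ has vanishing odd moments.

The proof has two ingredients. Positivity of even powers shows that a random sketch of $X$ with about $m^{1/(d-1)}$ rows can be denoised. A linearization lemma then replaces the denoiser by an affine map, at the cost of three sketches. The affine map determines the rows of $X$ in half of the directions of $\mathbb R^m$, and we recurse on the other half.

**Theorem 3.** *Let $d\ge4$. Suppose that $n\alpha_2\ge\log n$ and $\min\{nI_2,\,n^dI_d\}\ge(m/\epsilon)^C$. Then the polynomial-time algorithm formed by Stages 1, 2 and 3′ is $\epsilon$-accurate whenever*
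$$nmp\ge C\epsilon^{-4}m^{1+2/d}/I_\theta .$$

*Proof:* See Appendix C. ∎

## 5 An Information-theoretic Lower Bound and the Sharp Exponent

The lower bound covers much more than the unanimity rule.

**Definition 1.** For a set $h$ of users, its *pattern frequencies* are the fractions of items on which $h$ displays each rating pattern in $\{\pm1\}^h$. Social data are *$W$-local* if they are independent of $U$ given $R$, and their law depends on $R$ only through the pattern frequencies of sets of at most $W$ users.

**Theorem 4.** *Let $n\ge m\ge C$, and suppose that a $\frac1{10}$-accurate estimator exists.*

*(a) For any $W$-local social data,*
$$nmp\ \ge\ \frac c{I_\theta}\;m\cdot\min\big\{r,\ (m/\log m)^{1/(d-1)}\big\}.$$

*(b) In the model of Section 2, if $\sum_{\ell=2}^Wn^{\ell-1}I_\ell\le cr^2$, then $nmp\ge c\,nr/I_\theta$.*

*Proof:* See Appendix D. ∎

For fixed $\epsilon$ and $n\ge m$, under (3) and (4), the optimal number of ratings is therefore
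$$nmp^*=\widetilde\Theta\Big(\frac{m\cdot\min\{r,\ m^{1/(d-1)}\}}{I_\theta}\Big),\qquad d=2\lfloor W/2\rfloor,$$
where only powers of $\log m$ are hidden. For unrestricted matrices and fixed noise, this gives the following table.

| Social data | Optimal number of ratings | Theorem 3 |
|---|---|---|
| None | $nm$ | |
| $W=2,3$ | $m^2$ | |
| $W=4,5$ | $m^{4/3}$ | $m^{3/2}$ |
| $W=6,7$ | $m^{6/5}$ | $m^{4/3}$ |

**The gain of the social graph.** The graph reduces the number of ratings from $nr$ to about $mr$. By Theorem 4(b), a network quality of order $r^2$ per user, as in (3), is necessary for any saving beyond a constant factor.

**The additional gain of hypergraphs.** Hypergraphs save a further factor of $\max\{1,r/m^{1/(d-1)}\}$, up to logarithms.

- There is a transition at rank $m^{1/(d-1)}$. Below it, a good graph is as useful as a hypergraph. Above it, the cost stops growing with the rank.
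- In the worst case, an odd hyperedge size gives the same exponent as the preceding even size.
- Few hyperedges are needed. If $\alpha_d/\beta_d>1$ is constant, then $n^dI_d$ has the order of the total number of $d$-hyperedges. Condition (4) asks for a number that is polynomial in $m$ and independent of $n$.

**Remark 2.** No such gain is possible for exact completion in the worst case. Take $K$ equal clusters and two items whose ratings differ in just one cluster. Swapping these items preserves all pattern frequencies and changes only $2n/K$ entries. Detecting the swap takes $\Omega(Km)$ ratings for every $W$.

We do not know whether the exponent $d/(d-1)$ can be attained in polynomial time when $d\ge4$.

# Appendix

**Outline.** Appendix A collects standard facts. Appendix B derives Theorem 2 from three lemmas. Appendix C proves Theorems 1 and 3, and Appendix D proves Theorem 4. The lemmas are proved in Appendix E. Appendix F compares the results with [1].

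## A Preliminaries

**Elementary identities.** The matrix $X(R)$ has rank at most $r+1$ and entries in $\{0,n^{-1/2}\}$. Moreover,
$$\|X(R)\|_F^2=m,\qquad\|X(R)-X(R')\|_F^2=2m\operatorname{MAE}(R,R').\tag{6}$$
We also use
$$I_\ell\le(\alpha_\ell-\beta_\ell)^2/\alpha_\ell\le4I_\ell,\qquad I_\theta\le(1-2\theta)^2\le2I_\theta .$$

**Fact 1** ([10, Theorem 5.2]). Suppose that a graph on $n$ vertices has independent edges, each of probability at most $\alpha$, where $n\alpha\ge\log n$. Then $\|A-\mathbb EA\|\le C\sqrt{n\alpha}$ with probability at least $1-1/n$.

**Fact 2** ([11]). For a standard Gaussian vector $\zeta$ and an integrable function $\varphi$,
$$\mathbb E\exp\Big(\inf_y\big\{\varphi(y)+\tfrac12\|\zeta-y\|^2\big\}\Big)\le\exp(\mathbb E\varphi(\zeta)).$$
Let $F$ be a convex polynomial, let $\lambda\ge0$, and take $\varphi=-\lambda F+\lambda^2\|\nabla F\|^2/2$. The expression in braces is at least $-\lambda F(y)-\lambda\langle\nabla F(y),\zeta-y\rangle\ge-\lambda F(\zeta)$. Hence
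$$\mathbb Ee^{\lambda(\mathbb EF-F)}\le e^{\lambda^2\mathbb E\|\nabla F\|^2/2}.\tag{7}$$

**Fact 3.** If $\mathbb P(\mathcal E)\ge1/2$, then $\mathbb Q(\mathcal E)\ge\frac14e^{-2\mathrm{KL}(\mathbb P\|\mathbb Q)}$. This follows by applying the data-processing inequality to the indicator of $\mathcal E$.

## B Proof of Theorem 2

### B.1 Three lemmas

The first lemma bounds the Gaussian width of a family with nearly equal moments. It beats the trivial bound $Cm\sqrt s$ once $s^{d-1}$ is much larger than $m\Lambda\log(ms)$.

**Lemma 1.** *Let $\mathcal Z$ be a nonempty finite set of $s\times m$ matrices whose columns have norm at most $2$. Suppose that $|T_Z(g)-T_{Z'}(g)|\le\tau\|g\|^d$ for all $Z,Z'\in\mathcal Z$ and $g\in\mathbb R^s$. Let $H\in\mathbb R^{s\times m}$ have independent $N(0,\Sigma)$ rows, where $\operatorname{tr}\Sigma=m$ and $\|\Sigma\|\le\Lambda$. Then*
$$\mathbb E\max_{Z\in\mathcal Z}\langle H,Z\rangle\le Cm\sqrt s\,\Big(\tau+\sqrt{m\Lambda\log(ms)/s^{d-1}}\Big)^{1/d}.$$

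In the next two lemmas, $\Phi\in\mathbb R^{s\times q}$ and $G\in\mathbb R^{s\times D}$ are independent matrices with independent $N(0,1)$ entries.

**Lemma 2 (Denoising).** *Let $0<\eta\le1/16$. Let $\mathcal F\subset\mathbb R^{q\times m}$ be finite, with columns of norm at most one, and with $\|T_X-T_{X'}\|_\gamma\le c\eta^{d+1}$ for all $X,X'\in\mathcal F$. Let $\Psi\in\mathbb R^{m\times D}$ have orthonormal columns, and put $\sigma^2=m/D$. Then there are an integer $s\ge1$ with*
$$sD\le Cm^{d/(d-1)}\big(\eta^{-2d}\log(m/\eta)\big)^{1/(d-1)}$$
*and a smooth compactly supported map $f$ such that*
$$\mathbb E\|f(\Phi,\ \Phi X\Psi+\sigma G)-\Phi X\Psi\|_F^2\le\eta sm\qquad\text{for all }X\in\mathcal F.$$

**Lemma 3 (Linearization).** *Let $f:\mathbb R^{s\times q}\times\mathbb R^{s\times D}\to\mathbb R^{s\times D}$ be smooth and compactly supported, and let $\sigma>0$. There are functions $\Gamma(\omega)\in\mathbb R^{q\times D}$ and $B(\omega)\in\mathbb R^{D\times D}$ of a triple $\omega=(\Phi^t,Y^t)_{t=1}^3$ with the following property. For every $M\in\mathbb R^{q\times D}$, if $Y^t=\Phi^tM+\sigma G^t$ for independent copies $(\Phi^t,G^t)$ of $(\Phi,G)$, then*
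$$\mathbb E\big[\|M(I-B)-\Gamma\|_F^2+\sigma^2\|B\|_F^2\big]\le\frac1s\,\mathbb E\|f(\Phi,\Phi M+\sigma G)-\Phi M\|_F^2 .$$

### B.2 Halving the unresolved subspace

Set $\eta=1/(96L)$. The family in Theorem 2 then satisfies the hypothesis of Lemma 2. Since $\log(m/\eta)\le CL$ and $(2d+1)/(d-1)\le5$, that lemma gives $sD\le CL^5m^{d/(d-1)}$. Write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

**Claim.** *Let $\mathcal G\subset\mathcal F$ be nonempty, and let $V\subset\mathbb R^m$ have dimension $D\ge1$. There are a subfamily $\mathcal G'\subset\mathcal G$ and a subspace $V'\subset V$ of dimension at most $D/2$ such that*
$$\log|\mathcal G'|\ge\log|\mathcal G|-CL^5m^{d/(d-1)}$$
*and*
$$\|(X-X')(\Pi_V-\Pi_{V'})\|_F^2\le32\eta m\qquad\text{for all }X,X'\in\mathcal G'.$$

*Proof:* Let the columns of $\Psi$ be an orthonormal basis of $V$. Take $s,f$ from Lemma 2 and $\Gamma,B$ from Lemma 3. Say that $\omega$ *fits* $X$ if
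$$\|X\Psi(I-B)-\Gamma\|_F^2+\sigma^2\|B\|_F^2\le2\eta m .$$

Let $\mathbb P_X$ be the law of $\omega$ when $M=X\Psi$, and let $\mathbb Q$ be its law when $M=0$. By the two lemmas and Markov's inequality, $\mathbb P_X(\omega\text{ fits }X)\ge1/2$. Also,
$$\mathrm{KL}(\mathbb P_X\|\mathbb Q)=\frac{3s\|X\Psi\|_F^2}{2\sigma^2}\le\frac{3sD}2 .$$
Fact 3 gives $\mathbb Q(\omega\text{ fits }X)\ge e^{-3sD}/4$ for every $X\in\mathcal G$. So some fixed $\omega$ fits at least this fraction of $\mathcal G$. Let $\mathcal G'$ consist of the members that it fits.

For this $\omega$ we have $\|B\|_F^2\le2\eta D\le D/8$. Take a singular value decomposition $I-B=\sum_{i=1}^D\lambda_iu_iw_i^\top$. If $\lambda_i<1/2$, then $\|Bw_i\|>1/2$. There are therefore at most $4\|B\|_F^2\le D/2$ such indices. Put $V'=\operatorname{span}\{\Psi u_i:\lambda_i<1/2\}$. For $X,X'\in\mathcal G'$,
$$\begin{aligned}\|(X-X')(\Pi_V-\Pi_{V'})\|_F^2&=\sum_{\lambda_i\ge1/2}\|(X-X')\Psi u_i\|^2\\&\le4\|(X-X')\Psi(I-B)\|_F^2\le32\eta m .\qquad∎\end{aligned}$$

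### B.3 Iteration

Start from $(\mathcal F,\mathbb R^m)$ and apply the Claim repeatedly. After at most $1+\log_2m\le3\log m$ steps, the subspace is $\{0\}$. The projections $\Pi_V-\Pi_{V'}$ from different steps are mutually orthogonal and sum to the identity. Any two members of the final family therefore satisfy
$$\|X-X'\|_F^2\le96\,\eta m\log m=\epsilon m .$$
By the separation hypothesis, the final family has one member. Adding the losses over all steps gives $\log|\mathcal F|\le CL^6m^{d/(d-1)}$. ∎

## C Proofs of Theorems 1 and 3

Write $X=X(R)$.

### C.1 Analysis of Stage 1

We have $\mathbb E\widehat M=XX^\top$. By Fact 1, with probability at least $1-1/n$,
$$\Delta:=\|\widehat M-XX^\top\|\le Cm/\sqrt{nI_2}.$$
Since $X$ has rank at most $r+1$, Weyl's inequality bounds the $(r+2)$-th largest eigenvalue of $\widehat M$ by $\Delta$. Thus $v^\top XX^\top v\le2\Delta$ for every unit vector $v\perp\mathcal S$. Using the rank bound again,
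$$\|(I-P)X\|_F^2\le2(r+1)\Delta\le Crm/\sqrt{nI_2}.\tag{8}$$
Under (3), this is at most $\epsilon_1m$. The failure probability is $1/n\le\epsilon_1$, because $n\ge nI_2$.

### C.2 Analysis of Stage 2

Let $d\ge4$. Condition on $HG_2$, which fixes $\mathcal S$ and is independent of $HG_d$. On $\mathcal S$ we have $T_X=T_{PX}$. For fixed $v\in\mathcal S$,
$$\operatorname{Var}\widehat T(v)\le\frac{(d!\,m)^2}{n^dI_d}\sum_{|h|=d}\prod_{i\in h}v_i^2\le\frac{Cm^2\|v\|^{2d}}{n^dI_d}.$$

The mean of $\widehat T(v)$ is the part of (1) with distinct indices. Fix a column $x_j$ and put $w_i=v_iX_{ij}$. By inclusion–exclusion over partitions of $[d]$, the sum of $w_{i_1}\cdots w_{i_d}$ over tuples with a repeated index is a fixed linear combination of products of power sums of $w$. Each product contains a power sum of order at least two.

For $k\ge2$ we have $|\sum_iw_i^k|\le\|w\|^k\le(\|v\|^2/n)^{k/2}$. So column $j$ contributes a bias of at most
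$$C\sum_{k=2}^d|\langle v,x_j\rangle|^{d-k}\,(\|v\|^2/n)^{k/2}.$$

Now let $v$ be standard Gaussian on $\mathcal S$. Then $\|v\|^2$ is $\chi^2_{r+1}$, and $\langle v,x_j\rangle$ is Gaussian with variance at most one. The last display therefore has $L^2$ norm at most $Cr/n$. Summing over the $2m$ columns and adding the variance gives
$$\mathbb E\|\widehat T-T_{PX}\|_\gamma^2\le Cm^2\Big(\frac{r^d}{n^dI_d}+\frac{r^2}{n^2}\Big).\tag{9}$$
Under (4), this is at most $\epsilon_1\delta^2/4$. By Markov's inequality and (8), $R$ is a candidate with probability at least $1-2\epsilon_1$. For $d=2$ this conclusion follows from (8) alone.

### C.3 Analysis of Stage 3

By (6), distinct $R',R''\in\mathcal L$ satisfy
$$\|PX(R')-PX(R'')\|_F^2>8\epsilon_1m-4\epsilon_1m=4\epsilon_1m .$$
The matrices $PX(R')$ lie in a ball of radius $\sqrt m$ in a space of dimension $2m(r+1)$. Comparing volumes gives
$$|\mathcal L|\le(1+\epsilon_1^{-1/2})^{2m(r+1)} .$$
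When $d\ge4$, their moment polynomials are also pairwise within $\delta$. Theorem 2 then applies on $\mathcal S$, with $2m$ columns and accuracy $2\epsilon_1$. For every even $d$ we conclude that
$$\log|\mathcal L|\le CL^6\,m\min\{r,m^{1/(d-1)}\}.\tag{10}$$

Condition on the social data, and suppose that $R$ is a candidate. By maximality, some $R^\circ\in\mathcal L$ has $\operatorname{MAE}(R^\circ,R)\le4\epsilon_1$. Consider any $R'\in\mathcal L$ with $b:=\operatorname{MAE}(R',R)\ge8\epsilon_1$. The sum
$$\tfrac12\sum_{ij}U_{ij}(R'_{ij}-R^\circ_{ij})$$
has independent terms bounded by one. Its mean is at most $-(1-2\theta)nmp\,b/2$, and its variance is at most $3nmp\,b/2$. By Bernstein's inequality, it is nonnegative with probability at most $\exp(-c\,nmp\,I_\theta\epsilon)$.

By (5), (10) and a union bound, such an $R'$ is selected with probability at most $\epsilon_1$. The expected MAE is at most $8\epsilon_1+3\epsilon_1=\epsilon$. This proves Theorem 1. ∎

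### C.4 Analysis of Stage 3′

Assume the hypotheses of Theorem 3, which also give $n\ge(m/\epsilon)^C$. By (8) and (9), with probability at least $1-\epsilon_2$,
$$\|(I-P)X\|_F^2\le\epsilon_2,\qquad\|\widehat T-T_{PX}\|_\gamma\le(\epsilon/m)^{C'},\tag{11}$$
where $C'$ can be made as large as we wish. Condition on social data satisfying (11).

*The noise.* Put $t=np(1-2\theta)^2$, so that $t\ge Cm^{2/d}\epsilon_2^{-4}$. Define the seminorm
$$\nu(v)=\|X^\top v\|_d=T_X(v)^{1/d}.$$
Fix an item $j$ and let $z^*=Px_j$. Then $y_j=z^*+P\xi$, where $\xi$ has independent centered entries of variance at most $1/t$ and magnitude at most $\sqrt n/t$.

For each $k$, the terms of $\langle x_k,\xi\rangle$ are bounded by $1/t$ and have total variance at most $1/t$. Bernstein's inequality gives $\mathbb E\langle x_k,\xi\rangle^d\le Ct^{-d/2}$. Hence
$$\mathbb E\nu(P\xi)\le\mathbb E\|X^\top\xi\|_d+\mathbb E\|X^\top(I-P)\xi\|\le Cm^{1/d}/\sqrt t .$$
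Also $\mathbb E\|P\xi\|^2\le(m+1)/t$. With probability at least $1-2\epsilon_2$, we thus have $\nu(y_j-z^*)\le\epsilon_2$ and $\|y_j\|\le1+\sqrt m$.

*The optimization.* The symmetric coefficient tensor of a homogeneous polynomial $F$ has Frobenius norm at most $\|F\|_\gamma$, as one sees from the top Hermite component of $F$. By (11), on the unit ball the objective (2) is therefore within $\epsilon_2$ of
$$\varphi(z)=\|z\|^2+2\epsilon_2^{1-d}\nu(y_j-z)^d,$$
and their Hessians differ by at most one in operator norm. The Hessian of (2) thus lies between $I$ and $(m/\epsilon)^CI$. Projected gradient descent returns $\widehat z_j$ with
$$\varphi(\widehat z_j)\le\varphi(z^*)+3\epsilon_2\le\|z^*\|^2+5\epsilon_2 .$$

*The error.* For $w\in\mathcal S$ we have $\langle z^*,w\rangle=\langle x_j,w\rangle\le\nu(w)$. Using also $\nu\le\epsilon_2+\epsilon_2^{1-d}\nu^d$, we get
$$\begin{aligned}\|\widehat z_j-z^*\|^2&=\|\widehat z_j\|^2-\|z^*\|^2+2\langle z^*,z^*-\widehat z_j\rangle\\&\le\|\widehat z_j\|^2-\|z^*\|^2+2\nu(y_j-\widehat z_j)+2\nu(y_j-z^*)\\&\le\varphi(\widehat z_j)-\|z^*\|^2+4\epsilon_2\le9\epsilon_2 .\end{aligned}$$
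So $\|\widehat z_j-x_j\|^2\le10\epsilon_2$. Each wrongly rounded entry contributes at least $1/(4n)$ to this quantity. Including the failure probabilities, the expected MAE is at most $43\epsilon_2\le\epsilon$. This proves Theorem 3. ∎

## D Proof of Theorem 4

In both parts, $R$ is built from an array $\Xi$ of $b$ independent uniform signs. Every sign has the same number of designated copies in $R$, some possibly negated. The designated copies cover at least a quarter of the entries.

Reading off a random copy from a $\frac1{10}$-accurate estimator recovers the signs with average error probability at most $0.4$. Fano's inequality, applied to each sign, gives
$$I(\Xi;\text{all observations})\ge c_0b\tag{12}$$
for an absolute constant $c_0>0$.

Comparing each $U_{ij}$ with the law $(p/2,\,p/2,\,1-p)$ gives
$$I(\Xi;U)\le nmp(1-2\theta)^2\le2nmp\,I_\theta .$$
By conditional independence, the left side of (12) is at most $I(\Xi;U)+I(\Xi;\text{social data})$. So it suffices to show that $I(\Xi;\text{social data})\le c_0b/2$, which yields $nmp\,I_\theta\ge c_0b/4$.

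### D.1 Part (a)

Let $K=\min\{r,\lfloor c(m/\log m)^{1/(d-1)}\rfloor\}\ge1$, and let $\Xi$ have size $K\times\lfloor m/2\rfloor$. Split the users into $K$ fixed clusters of nearly equal size. Cluster $k$ has rating vector $v_k=(\Xi_k,-\Xi_k)$, followed by $+1$ if $m$ is odd. Designate the copies held by $\lfloor n/K\rfloor$ users in each cluster.

By Fourier expansion, the pattern frequencies of sets of at most $W$ users are determined by the sums
$$\sum_{j=1}^m\prod_{k\in S}v_k(j),\qquad S\subset[K],\ |S|\le W .$$
If $|S|$ is odd or zero, this sum does not depend on $\Xi$. At most $K^d$ sets $S$ remain, and each sum takes at most $m$ values. Therefore
$$I(\Xi;\text{social data})\le K^d\log m\le\tfrac12c_0K\lfloor m/2\rfloor$$
when $c$ is small. This proves (a).

### D.2 Part (b)

Let $\Xi$ have size $n\times r$. Form $R$ by repeating each column $\lfloor m/r\rfloor$ or $\lceil m/r\rceil$ times, and designate $\lfloor m/r\rfloor$ copies of each.

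For $|h|=\ell$, the unanimity $a(h)$ has mean $2^{1-\ell}$ and variance at most $1/r$. The marginal probability $\bar\pi$ of the hyperedge lies between $2^{1-\ell}\alpha_\ell$ and $1/2$. Bounding KL divergence by $\chi^2$ divergence,
$$I(\Xi;A_h)\le\frac{(\alpha_\ell-\beta_\ell)^2}{r\,\bar\pi(1-\bar\pi)}\le\frac{CI_\ell}r .$$
The hyperedges are independent given $\Xi$, so
$$I(\Xi;\text{social data})\le\frac Cr\sum_{\ell=2}^Wn^\ell I_\ell\le\tfrac12c_0nr .$$
This proves (b). ∎

## E Proof of Lemmas

**Proof of Lemma 1.** Note that $\Lambda\ge1$. Let $H'$ be an independent standard Gaussian matrix. By Jensen's inequality, replacing $H$ by $H+H'$ can only increase the expected maximum.

Write the $j$-th column of $H+H'$ as $b_jg_j$, where $b_j^2=1+\Sigma_{jj}$. Then $\sum_jb_j^2=2m$, and each $g_j$ is standard Gaussian in $\mathbb R^s$. The matrix $(g_1,\dots,g_m)$ has independent rows with a common covariance $\Sigma'$, and $\|\Sigma'\|\le2\Lambda$.

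Let $Z=(z_1,\dots,z_m)$ be the random maximizer. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\sum_jb_j\langle g_j,z_j\rangle\le\sqrt2\,m\Big(\frac1m\,\mathbb E\sum_j\langle g_j,z_j\rangle^d\Big)^{1/d}.\tag{13}$$

*Isolating the diagonal terms.* For deterministic $z$, define
$$F_j(z)=\sum_{k\ne j}\langle g_k,z\rangle^d .$$
Its mean is $(m-1)\kappa\|z\|^d$, where $\kappa=(d-1)!!$. Let
$$\xi=\max_{j\in[m],\ \|z\|\le2}\big[(m-1)\kappa\|z\|^d-F_j(z)\big].$$
Then
$$\begin{aligned}\sum_j\langle g_j,z_j\rangle^d&=\sum_kT_Z(g_k)-\sum_jF_j(z_j)\\&\le\sum_kT_Z(g_k)-(m-1)\kappa\sum_j\|z_j\|^d+m\xi .\end{aligned}\tag{14}$$

Fix $Z_0\in\mathcal Z$. For a fresh standard Gaussian $g$, put $\mu=\mathbb ET_{Z_0}(g)\le Cm$. Since $\mathbb E\|g\|^d\le Cs^{d/2}$, the hypothesis gives
$$\mathbb E\sum_kT_Z(g_k)\le m(\mu+C\tau s^{d/2}),\qquad\kappa\sum_j\|z_j\|^d=\mathbb E_gT_Z(g)\ge\mu-C\tau s^{d/2}.$$
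Substituting into (14),
$$\frac1m\,\mathbb E\sum_j\langle g_j,z_j\rangle^d\le C+C\tau s^{d/2}+\mathbb E\xi.\tag{15}$$

*Bounding $\xi$.* Fix $j$ and $z$ with $\|z\|\le2$. The vector $(\langle g_k,z\rangle)_k$ has the law of $\|z\|\Sigma'^{1/2}\zeta$, with $\zeta$ standard Gaussian in $\mathbb R^m$. Because $d$ is even, $F_j(z)$ is a convex polynomial of $\zeta$. Its gradient satisfies
$$\mathbb E\|\nabla_\zeta F_j(z)\|^2\le\|z\|^2\|\Sigma'\|\,d^2\sum_k\mathbb E\langle g_k,z\rangle^{2d-2}\le Cm\Lambda .$$

Take a $\rho$-net of the ball of radius $2$ with at most $(5/\rho)^s$ points, where $\rho=1/(ms^{d/2})$. By (7) and the usual exponential-moment bound for maxima, the expected maximum of $\mathbb EF_j(z)-F_j(z)$ over $j$ and the net is at most $C\sqrt{m\Lambda s\log(ms)}$.

Moving $z$ by at most $\rho$ within the ball changes $\mathbb EF_j(z)-F_j(z)$ by at most $C\rho\,(m+\sum_k\|g_k\|^d)$. This has expectation at most $C$. Therefore
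$$\mathbb E\xi\le C\sqrt{m\Lambda s\log(ms)} .$$
Together with (13) and (15), this proves the lemma. ∎

**Proof of Lemma 2.** Set
$$\tau=c_1\eta^d,\qquad s=\Big\lceil C_1\big(m^2D^{-1}\eta^{-2d}\log(m/\eta)\big)^{1/(d-1)}\Big\rceil .$$
We first choose $c_1$ small and $C_1$ large, and then choose the constant $c$ in the hypothesis small. The bound on $sD$ follows from $D\le m$.

Fix $X_0\in\mathcal F$ and write $Z_X=\Phi X/\sqrt s$. Call $X$ *typical* for $\Phi$ if all columns of $Z_X$ have norm at most $2$ and
$$\sup_{\|g\|=1}|T_{Z_X}(g)-T_{Z_{X_0}}(g)|\le\tau/2.\tag{16}$$

*Each $X$ is usually typical.* The condition on the columns fails with probability at most $me^{-s/2}$. Let $\Delta$ be the symmetric $d$-linear form associated with $T_X-T_{X_0}$, and let $\phi_1,\dots,\phi_s$ be the rows of $\Phi$. By Cauchy–Schwarz, the square of the supremum in (16) is at most
$$s^{-d}\sum_{a_1,\dots,a_d}\Delta(\phi_{a_1},\dots,\phi_{a_d})^2 .$$
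With independent uniform signs $\varsigma_i$, the polarization identity reads
$$\Delta(\phi_{a_1},\dots,\phi_{a_d})=\frac1{d!}\,\mathbb E_\varsigma\Big[\varsigma_1\cdots\varsigma_d\,(T_X-T_{X_0})\Big(\sum_i\varsigma_i\phi_{a_i}\Big)\Big].$$
For fixed signs, the argument is a centered Gaussian vector with covariance $b^2I$, where $b\le d$. By homogeneity, the left side has $L^2$ norm at most $(d^d/d!)\|T_X-T_{X_0}\|_\gamma$. Markov's inequality now gives
$$\mathbb P(X\text{ is not typical})\le me^{-s/2}+C(c/c_1)^2\eta^2.\tag{17}$$
Since $s\ge C_1(m/\eta)^{1/(d-1)}$, the right side can be made an arbitrarily small multiple of $\eta^2$.

*The denoiser.* Let $\mathcal Z(\Phi)=\{Z_X:X\text{ is typical for }\Phi\}$. Let $f_0(\Phi,Y)$ be a point of $\{\sqrt s\,Z\Psi:Z\in\mathcal Z(\Phi)\}$ nearest to $Y$, with ties broken by a fixed order on $\mathcal F$. Put $f_0=0$ if this set is empty.

Fix $\Phi$ for which $X$ is typical, and let $Y=\Phi X\Psi+\sigma G$. Write $f_0=\sqrt s\,\widehat Z\Psi$. The nearest-point property gives
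$$\|f_0-\Phi X\Psi\|_F^2\le2\sqrt s\,\langle\sigma G\Psi^\top,\ \widehat Z-Z_X\rangle .$$
The term involving $Z_X$ has mean zero over $G$. The rows of $\sigma G\Psi^\top$ have covariance $\sigma^2\Psi\Psi^\top$, which has trace $m$ and norm $m/D$. By Lemma 1, the conditional expected error is at most
$$Csm\Big(\tau+\sqrt{m^2\log(ms)/(Ds^{d-1})}\Big)^{1/d}\le\eta sm/4 .$$

We always have $\|f_0\|_F^2\le4sm$, and $\mathbb E\|\Phi X\Psi\|_F^4\le3(sm)^2$. By (17) and Cauchy–Schwarz, the atypical event contributes at most $\eta sm/4$. So $f_0$ has risk at most $\eta sm/2$ for every $X\in\mathcal F$.

*Smoothing.* Sum the laws of $(\Phi,Y)$ over the finitely many $X\in\mathcal F$. The result is a finite Borel measure, so smooth compactly supported maps are dense in its $L^2$ space. A sufficiently close approximation $f$ of $f_0$ has risk at most $\eta sm$ for all $X\in\mathcal F$. ∎

**Proof of Lemma 3.** Let $u$ be uniform on the unit sphere of $\mathbb R^3$, and put
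$$(\Phi_u,Y_u)=\sum_{t=1}^3u_t\,(\Phi^t,Y^t).$$
Define
$$\Gamma_{ik}=\frac1s\sum_{a=1}^s\mathbb E_u\frac{\partial f_{ak}}{\partial\Phi_{ai}}(\Phi_u,Y_u),\qquad B_{lk}=\frac1s\sum_{a=1}^s\mathbb E_u\frac{\partial f_{ak}}{\partial Y_{al}}(\Phi_u,Y_u).$$
These depend only on $f$ and $\omega$.

Now fix $M$. Regard the error
$$e(\zeta)=f(\Phi,\Phi M+\sigma G)-\Phi M$$
as a function of the standard Gaussian vector $\zeta=(\Phi,G)$. It has bounded derivatives. Let $\zeta_u=\sum_tu_t(\Phi^t,G^t)$, and let $\mathcal J=\mathbb E_u\nabla e(\zeta_u)$ be the averaged Jacobian.

*The averaged Jacobian is small.* Let $u'$ be an independent copy of $u$. Given $u$ and $u'$, the vectors $\zeta_u$ and $\zeta_{u'}$ are standard Gaussian with correlation $\rho=\langle u,u'\rangle$. In three dimensions, $\rho$ is uniform on $[-1,1]$.

Decompose $e=\sum_{k\ge0}e^{(k)}$ into Hermite components. The components $\nabla e^{(k)}$ have Hermite degree $k-1$ and satisfy $\mathbb E\|\nabla e^{(k)}\|_F^2=k\,\mathbb E\|e^{(k)}\|_F^2$. Hence
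$$\mathbb E\|\mathcal J\|_F^2=\sum_{k\ge1}k\,\mathbb E[\rho^{k-1}]\;\mathbb E\|e^{(k)}\|_F^2=\sum_{k\text{ odd}}\mathbb E\|e^{(k)}\|_F^2\le\mathbb E\|e\|_F^2.\tag{18}$$

*Its diagonal blocks give the affine map.* By the chain rule,
$$\frac{\partial e_{ak}}{\partial\Phi_{ai}}=\frac{\partial f_{ak}}{\partial\Phi_{ai}}+\sum_lM_{il}\frac{\partial f_{ak}}{\partial Y_{al}}-M_{ik},\qquad\frac{\partial e_{ak}}{\partial G_{al}}=\sigma\frac{\partial f_{ak}}{\partial Y_{al}} .$$
At the point $\zeta_u$, the derivatives of $f$ are evaluated at $(\Phi_u,Y_u)$, because $Y$ is linear in $(\Phi,G)$.

Let $\mathcal J_a$ be the block of $\mathcal J$ containing the derivatives of row $a$ of $e$ with respect to row $a$ of $(\Phi,G)$. Then $\frac1s\sum_a\mathcal J_a$ consists of the two matrices $\Gamma+MB-M$ and $\sigma B$. By Jensen's inequality,
$$\|M(I-B)-\Gamma\|_F^2+\sigma^2\|B\|_F^2\le\frac1s\sum_a\|\mathcal J_a\|_F^2\le\frac1s\|\mathcal J\|_F^2 .$$
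Taking expectations and using (18) completes the proof. ∎

## F A Detailed Comparison with [1]

We take from [1] the sampling model, the use of one hypergraph for each size, and the quality measures $I_\ell$. The results differ in three ways.

1. **Rating matrices.** The theorems of [1] concern a constant number of equal, well-separated clusters. Theorem 1 covers every binary matrix.
2. **Role of hyperedges.** The block model of [1] is $2$-local for every hyperedge size, since pairwise agreement determines the clusters. Theorem 4(a) with $W=2$ therefore applies to it. The polynomial gain in Theorem 1 comes from information that this model does not contain.
3. **Form of the guarantee.** Ref. [1] obtains exact recovery, the leading constant and an efficient optimal algorithm within its model. Our results give the exponent for approximate recovery, with a polylogarithmic gap. They require a graph of quality $nI_2$ of order $r^2$. Remark 2 and Theorem 4(b) show that approximate recovery and a network of this quality are both necessary for the gain.
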